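# Distributed Mean Estimation with Summable Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Network switches and secure summation protocols add messages without decoding them one at a time. With such aggregators in mind, we ask how far the rotated quantizer of Suresh, Yu, Kumar and McMahan can be improved when the server sees only the coordinatewise sum of the clients' $k$-level symbols. For $n$ clients and one bit per dimension, that quantizer has mean squared error (MSE) $O((\log d)/n)$. We first show that for $d\ge n$ the minimax MSE is $\Theta(\sqrt{\log\log n}/n)$, and we determine it for every $k\le n$. The logarithm can therefore be reduced exponentially, but it cannot be removed. We then allow only $\rho d$ bits per client, for a fixed $\rho<1$. Linear decoders have constant error here, whereas the minimax MSE is $\Theta(n^{-\rho/(2-\rho)})$. Both lower bounds hold for arbitrary encoders and decoders with unlimited shared randomness.

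## 1 Introduction

### 1.1 Background

In distributed mean estimation, client $i$ holds a vector $X_i$ in the Euclidean unit ball of $\mathbb R^d$, and a server wants
$$\bar X=\frac1n\sum_{i=1}^n X_i .$$
Suresh et al. [1] gave two main algorithms for worst-case data. The first applies a random Hadamard rotation and rounds each coordinate to one of $k$ levels. Its MSE is $O(\log d/(nk^2))$, where the logarithm comes from the largest rotated coordinate. The second uses variable length coding and has no logarithm. One reason they give for keeping the first is that its fixed length messages can be used with secure aggregation [2].

For that use, the clients agree on a common range and the server decodes the *sum* of their level indices. This is how rotated quantization appears in cpSGD [3], and the same principle underlies in-network aggregation in THC [4]. We ask whether the logarithm is the true price of being summable.

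Later improvements leave this question open. Adaptive ranges [5], client-specific rotations [6, 7] and dithered Hadamard quantizers [8, 9] remove all or nearly all of the logarithm, but their messages must be decoded before they are added. Kashin representations [10] are summable and have no logarithm, but they need a constant factor more symbols than dimensions. Linear sketches [11] are summable and shorter than $d$, but their worst-case error does not vanish as $n$ grows.

The closest lower bound we know is that of Chen et al. [11], which counts the possible values of the sum. For messages of $N$ symbols it gives MSE at least $(nk)^{-2N/d}$. Arguments that count only transmitted bits, as in [1], cannot give more than order $1/n$ when $N=\Theta(d)$, since separately decoded messages achieve that error.

### 1.2 Model

In an *$(N,k)$-summable protocol* $\pi$, client $i$ sends
$$Y_i\in\{0,1,\dots,k-1\}^N .$$
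The message may depend arbitrarily on $i$, on $X_i$, and on private and public randomness. The server receives the integer vector $T=\sum_iY_i$, and computes an estimate $\hat X$ from $T$ and the public randomness. The estimate need not be unbiased or linear in $T$. Let
$$\mathcal E(\pi)=\sup_{\|X_1\|,\dots,\|X_n\|\le1}\mathbb E\|\hat X-\bar X\|^2,\qquad \mathcal E^*(N,k)=\inf_\pi\mathcal E(\pi).$$

Throughout, $n$ is sufficiently large and $d\ge n$, which is the regime emphasized in [1]. Unmarked norms are Euclidean, and logarithms and entropies are natural. *Stochastic rounding* maps a real $x$ to $\lfloor x\rfloor$ or $\lceil x\rceil$ with mean $x$. Its variance is at most $\min(1/4,|x|)$.

### 1.3 Results and discussion

#### 1.3.1 Algorithms

**Rotated quantization with hidden counters.** Any $O(\log n)$ coordinates of the sum can carry one extra integer sum exactly, at the cost of a little noise. In the protocol $\pi_{hc}$, each client uses these hidden counters to report a correction that cancels the peaks of its rotated vector. The remaining peaks exceed the typical coordinate by a factor of only $O(\sqrt{\log\log n})$. The protocol sends exactly $d$ symbols, and encoding takes $O(d\log d)$ time.

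**Hadamard carry coding.** For $N<d$, the protocol $\pi_{cc}$ has each client sample a few coordinates. The samples are written in a positional number system whose base is a multiple of a Hadamard matrix. From $N$ sums the server recovers the signed sample counts of all $d$ coordinates.

#### 1.3.2 Minimax MSE

Both protocols are optimal up to constant factors. Theorems 3 and 6 give our main result.

**Theorem 1.** *For $2\le k\le n\le d$, with universal constants,*
$$\mathcal E^*(d,k)=\Theta\left(\frac1n\min\left(\frac{\sqrt{\log\log n}}{k},\ \frac{\log\log n}{k^2}\right)\right).$$

Thus the factor $\log d$ of [1] can be replaced by $\log\log n$, and by nothing smaller when $k\ge\sqrt{\log\log n}$. No fixed number of levels achieves MSE $O(1/n)$.

Theorems 4 and 5 give the rate for shorter messages.

**Theorem 2.** *Fix $0<\rho<1$ and $0<a<(1-\rho)/\rho$. For $2\le k\le n^a$ and $d\ge n$, with constants depending only on $\rho$ and $a$,*
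$$\mathcal E^*(\lfloor\rho d\rfloor,k)=\Theta\left((nk^2)^{-\rho/(2-\rho)}\right).$$

For example, half a bit per dimension gives MSE $\Theta(n^{-1/3})$. This requires nonlinear decoding. An estimate that is affine in $T$ lies in an affine subspace of dimension at most $N$, chosen independently of the data. If all clients hold the same random unit vector, its MSE is at least $1-N/d$.

Section 2 analyzes $\pi_{hc}$ and Section 3 analyzes $\pi_{cc}$. Section 4 proves the lower bounds, and Section 5 discusses the scope of the results.

## 2 Rotated quantization with hidden counters

### 2.1 Warm-up: Hiding counters in a sum

Split $2\ell$ coordinates into two halves, and define the checksum
$$\varphi(y)=\sum_{j=0}^{\ell-1}2^j\big(y(j)+y(\ell+j)\big)\bmod 2^\ell .$$
For any integer vector $y$ and either half, each checksum value is reached by adding a unique $0/1$ vector supported on that half. Since $\varphi$ is additive, the server learns the sum of the values that the clients choose. Recovering a sum from a linear checksum goes back to Körner and Marton [12]. The next lemma combines this with quantization, even when $k=2$.

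**Lemma 1.** *Let $\ell=\lceil\log_2(2n^2+1)\rceil$ and $2\ell m\le d$. Suppose client $i$ holds $A_i\in[-1,1]^d$ and $W_i\in\{-n,\dots,n\}^m$. There is a $(d,k)$-summable encoding from which the server obtains $\sum_iW_i$ exactly, and an unbiased estimate $\hat A$ of $\sum_iA_i$ with*
$$\mathbb E\Big\|\hat A-\sum_iA_i\Big\|^2\le\frac{64}{k^2}\sum_i\big(\min(d,k\|A_i\|_1)+\ell m\big).$$

*Proof.* Fix $m$ disjoint groups of $2\ell$ coordinates. We describe one client; different clients use independent randomness.

In each group, a public coin selects one half, whose coordinates we call *marked*. Let $K(j)=k-2$ if $j$ is marked, and $K(j)=k-1$ otherwise. Another public coin orders the pair $\lfloor K(j)/2\rfloor,\lceil K(j)/2\rceil$ as $K_+(j),K_-(j)$. Each of these two variables takes at most two consecutive integer values, so its variance is at most $1/4$. Their common mean $\mu(j)$ is $(2k-3)/4$ inside the groups and $(k-1)/2$ outside. In both cases $\mu(j)\ge k/8$.

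The client multiplies $A(j)$ by $K_+(j)$ if $A(j)\ge0$, and by $K_-(j)$ otherwise. It rounds the product stochastically to an integer $V(j)$. Then $\mathbb EV(j)=\mu(j)A(j)$ and
$$\operatorname{Var}V(j)\le \tfrac14A(j)^2+\min\big(\tfrac14,\mu(j)|A(j)|\big)\le\min(1,k|A(j)|).$$
Moreover, $0\le V(j)+K_-(j)\le K(j)$.

For group $s$, draw a public uniform residue $u(s)$ modulo $2^\ell$. The client sends
$$Y=V+K_-+P,$$
where $P$ is the $0/1$ vector on the marked coordinates that gives group $s$ the checksum $W(s)+u(s)$. Every symbol lies in $\{0,\dots,k-1\}$. Given the coins and $V$, the marked entries of $P$ are uniform bits, because the residues $u(s)$ are uniform.

The checksums of $T$ reveal $\sum_iW_i$ modulo $2^\ell$. This determines it, since its entries lie in $[-n^2,n^2]$. To form $\hat A(j)$, the server subtracts from $T(j)$ every offset $K_-(j)$ and $1/2$ for every mark, and divides by $\mu(j)$. The result is unbiased. Each client has $\ell m$ marks, each contributing variance $1/4$, so summing the variances gives the bound. ∎

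### 2.2 Cancelling the peaks

Let $H_s$ be an orthogonal $s\times s$ matrix with entries at most $\sqrt{2/s}$ in absolute value and an $O(s\log s)$ multiplication algorithm. The normalized Walsh–Hadamard matrix works for powers of two, and the Hartley matrix works for every $s$. Write $\operatorname{clip}_u$ for coordinatewise truncation to $[-u,u]$. Set
$$\lambda=\log n,\qquad \tau=\sqrt{40\log\lambda},\qquad m=\lfloor d/\lambda^3\rfloor,\qquad L=\lceil d/m\rceil .$$

All matrices named $D$ below are independent public diagonal matrices of random signs. Let $R=H_dD'H_dD$. Let $F_s=D_sH_mD_s'$ for $1\le s\le L$, and let $F\in\mathbb R^{m\times d}$ consist of the first $d$ columns of $[F_1\ \cdots\ F_L]$. A client with vector $X$ proceeds as follows.

1. Compute $Z=\sqrt d\,RX$ and its excess $\eta=Z-\operatorname{clip}_\tau(Z)$. If $\|\eta\|>4\sqrt d\,\lambda^{-5}$, output $A=0$ and $W=0$.
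2. Otherwise, round the coordinates of $n\operatorname{clip}_1(F\eta)$ stochastically and independently to obtain $W$.
3. Output $W$ and $A=\operatorname{clip}_1\big((Z-F^\top W/n)/(\tau+1)\big)$.

Cancelling peaks with a vector from a small subspace is known in multicarrier modulation as tone reservation [13], and it is closely related to Kashin representations [10]. Those methods spend coordinates on the subspace. Here the coefficients travel in hidden counters.

The following lemma is proved in Appendix A.

**Lemma 2.** *For every $\|X\|\le1$,*
$$\mathbb E\big\|(\tau+1)A+F^\top W/n-Z\big\|^2\le dn^{-5},\qquad \mathbb E\|(\tau+1)A\|^2\le2d .$$

In $\pi_{hc}$, the clients encode $(A_i,W_i)$ by Lemma 1, and the server outputs
$$\hat X=\frac1{n\sqrt d}R^\top\Big((\tau+1)\hat A+\frac1nF^\top\sum_iW_i\Big).$$

**Theorem 3.** *For $2\le k\le n\le d$, the protocol $\pi_{hc}$ is $(d,k)$-summable, uses $O(d\log d)$ operations per client, and satisfies*
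$$\mathcal E(\pi_{hc})=O\left(\frac1n\min\Big(\frac\tau k,\frac{\tau^2}{k^2}\Big)\right).$$

*Proof.* We have $\ell m=O(d/\lambda^2)$, so Lemma 1 applies and $\ell m\le d/(\tau+1)$. By Lemma 2, $\mathbb E\|A_i\|_1\le\sqrt2\,d/(\tau+1)$.

Condition on $R$, $F$ and all pairs $(A_i,W_i)$. Lemma 1 bounds the conditional variance of $\hat X$. Lemma 2 and convexity bound the expected squared conditional bias by $n^{-5}$. Hence
$$\mathcal E(\pi_{hc})\le\frac{64(\tau+1)^2}{nk^2}\left(\min\Big(1,\frac{\sqrt2\,k}{\tau+1}\Big)+\frac1{\tau+1}\right)+n^{-5}.$$
The last term is negligible because $k\le n$. The running time is dominated by the multiplications by $R$, $F$ and $F^\top$. ∎

## 3 Hadamard carry coding

We now take $N<d$. We first construct a linear map that shortens integer vectors and is injective on those of interest. It is related to detecting matrices for coin weighing and the adder channel [14, 15]. We then apply it to the output of a cross-polytope sampler similar to that of vqSGD [16].

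### 3.1 A number system with a matrix base

Let $b=2^\beta\ge16$, and let $q=2^\kappa$ be the largest power of two not exceeding $k-1$. Then $q\ge k/2$. Index the coordinates of $\mathbb R^b$ by $j\in\{0,1\}^\beta$. Let $G_s$ apply $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ along bit $s$. These matrices are symmetric, commute, and satisfy $G_s^2=2I$.

For $0\le s\le\beta+\kappa$, define matrices $Q_s$ and $E_s$ by
$$Q_s=2^{\max(s-\beta,0)}G_1\cdots G_{\min(s,\beta)},\qquad E_se_j=e_j+e_{j[s]},$$
where $j[s]$ is $j$ with its first $\min(s,\beta)$ bits set to zero. The matrix $E_s$ is triangular and invertible, and $\|E_sv\|_1\le2\|v\|_1$. The vector $Q_se_{j[s]}$ is the entrywise absolute value of $Q_se_j$. Therefore
$$\tfrac12Q_sE_s\text{ has all its entries in }\{0,\dots,q\}.\tag{1}$$

Put $B=\frac12Q_{\beta+\kappa}$ and $E=E_{\beta+\kappa}$. The *place values* of our number system are the matrices $B^lQ_s$. Each is a positive multiple of an orthogonal matrix, and we write $|\cdot|$ for that multiple. In particular, $|B|=q\sqrt b/2$.

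The matrices $Q_s^{-1}Q_{s'}$ for $s'\ge s$ are integral, and this includes $2Q_s^{-1}B$. So is $2B^l$ for every $l\ge0$, since $B^2=(q^2b/4)I$. Consequently,
$$4(B^lQ_s)^{-1}B^{l'}Q_{s'}\text{ is integral whenever }(l,s)\le(l',s')\text{ lexicographically}.\tag{2}$$

Given positive integers $L$ and $h$, let $\sigma=|B|^{L/h}$. For $0\le r<h$, let $l_r=\lfloor rL/h\rfloor$, and let $s_r$ be the least $s$ with $|B^{l_r}Q_s|\ge\sigma^r$. The pairs $(l_r,s_r)$ are lexicographically nondecreasing. Since $|Q_{s+1}|\le2|Q_s|$, the place value $P_r=B^{l_r}Q_{s_r}$ satisfies
$$\sigma^r\le|P_r|\le2\sigma^r .$$

We map $L+h$ input blocks $V_0,\dots,V_{L-1},U_0,\dots,U_{h-1}\in\mathbb Z^b$ to the $L+1$ output blocks
$$T_l=BEV_l-EV_{l-1}+\sum_{r:\,l_r=l}\tfrac12Q_{s_r}E_{s_r}U_r,\qquad 0\le l\le L,\tag{3}$$
where $V_{-1}=V_L=0$.

**Lemma 3.** *Fix $c>0$. Suppose $n^c\le b\le n$ and $\sigma\ge n/b$, and let $p=\lceil36b/\beta\rceil$. For large $n$, there are matrices $J_r\in\{0,1\}^{p\times b}$ such that the outputs (3) and the hashes $J_rU_r$ determine all input blocks, provided $\|U_r\|_1\le n$ for every $r$.*

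*Proof.* For $r<h-1$, let $\Gamma_r=\frac14P_r^{-1}P_{r+1}\mathbb Z^b$. This is a rotated cubic lattice with spacing $w\ge\sigma/8\ge n/(8b)$. Define
$$\mathcal U_r=\{u\in\mathbb Z^b\setminus\{0\}:\ \|u\|_1\le2n,\ E_{s_r}u\in\Gamma_r\}.$$
The lattice cubes centered at the points $E_{s_r}u$ are disjoint and lie in the $\ell_1$ ball of radius $4n+wb/2$. An $\ell_1$ ball of radius $x$ has volume at most $(2ex/b)^b$. Thus $|\mathcal U_r|\le(65e)^b<2^{8b}$.

Choose $J_r$ uniformly at random. We use Erdős's Littlewood–Offord bound [17]: if $u$ has $s$ nonzero entries, a uniform $0/1$ vector is orthogonal to $u$ with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}\le\min(1/2,s^{-1/2})$. Splitting according to whether $s\ge\sqrt b$, the probability that $J_r$ annihilates some member of $\mathcal U_r$ is at most
$$2^{8b}b^{-p/4}+\big(b(4n+1)\big)^{\sqrt b}\,2^{-p}<1 .$$
Fix a $J_r$ that annihilates none. The matrix $J_{h-1}$ is arbitrary.

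Now consider the difference of two inputs that have the same outputs and hashes. Denote its blocks again by $V_l$ and $U_r$, so that $\|U_r\|_1\le2n$. The terms containing $V_l$ telescope:
$$0=\sum_lB^lT_l=\tfrac12\sum_rP_rE_{s_r}U_r .$$
Suppose $r$ is the first index with $U_r\ne0$. Invertibility rules out $r=h-1$. For $r<h-1$, equation (2) gives $E_{s_r}U_r\in\Gamma_r$. Then $U_r\in\mathcal U_r$, which contradicts $J_rU_r=0$. So every $U_r$ vanishes, and (3) gives $V_0=V_1=\dots=0$ in turn. ∎

### 3.2 The protocol

**Theorem 4.** *Under the assumptions of Theorem 2, there is a $(\lfloor\rho d\rfloor,k)$-summable protocol $\pi_{cc}$ with $\mathcal E(\pi_{cc})=O(1/t)$, where $t=(nk^2)^{\rho/(2-\rho)}$.*

*Proof.* **Parameters.** Both $t$ and $n/t$ are at least fixed positive powers of $n$. Let $b$ be the power of two in $[C_0n/t,\,2C_0n/t)$, for a constant $C_0\ge1$ chosen below. With $N=\lfloor\rho d\rfloor$, set
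$$\nu=\Big\lceil\frac d{b-1}\Big\rceil,\qquad L=\Big\lfloor\frac{N-p\nu}b\Big\rfloor-1,\qquad h=\nu-L .$$
The outputs and hashes occupy $(L+1)b+ph\le N$ symbols.

Since $d\ge n$, both $b$ and $\nu$ are at least fixed positive powers of $n$. Also $p/b=O(1/\log n)$. Hence $L/h=\rho/(1-\rho)+O(1/\log n)$, and for large $n$ the implied constant does not depend on $C_0$. Using $k\sqrt b/4\le|B|\le n^{a+1}$, we obtain
$$\sigma\ge c_1(k\sqrt b)^{\rho/(1-\rho)}\ge c_1(nk^2/t)^{\rho/(2-2\rho)}=c_1t,$$
with $c_1>0$ independent of $C_0$. Take $C_0=\max(1,1/c_1)$. Then $\sigma\ge n/b$, and Lemma 3 applies.

Color the blocks $V_l$ by the parity of $l$. Using new colors, color the blocks $U_r$ by $r$ modulo $\lceil h/L\rceil$. There are $\chi=O(1)$ colors, and input blocks of the same color affect disjoint output blocks.

**Rotation.** Pad $X$ with zeros to dimension $d'=\nu(b-1)$, and let $Z=\sqrt{d'}RX$ for a public Haar-distributed orthogonal matrix $R$. Place the entries of $Z$ in the coordinates $j\neq0$ of the $\nu$ input blocks. Replace each block whose squared norm exceeds $4b$ by zero, and call the result $\tilde Z$. Every block of $\tilde Z$ has $\ell_1$ norm at most $2b$.

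The length and direction of a standard Gaussian vector are independent. By Jensen's inequality, increasing convex functions of a block's squared norm therefore have expectation at most that for $\chi^2_{b-1}$. So a block is discarded with probability at most $2^{b/2}e^{-b}\le e^{-b/2}$. Cauchy–Schwarz then gives $\mathbb E\|Z-\tilde Z\|^2\le2d'e^{-b/4}$.

**Encoding.** Each client independently receives a public uniform color and a public uniform sign $\varsigma$. In every block of its color it selects $\varsigma e_j$ with probability $\max(\varsigma\tilde Z(j),0)/(2b)$, and selects zero with the remaining probability. All its other blocks are zero. The resulting vector $v$ satisfies
$$\mathbb E[v\mid R]=\frac{\tilde Z}{4\chi b},\qquad \mathbb E[\|v\|^2\mid R]=\frac{\|\tilde Z\|_1}{4\chi b}\le\frac{d'}{4\chi b}.\tag{4}$$

The client applies (3) and the hashes to $v$. At most one column contributes to each output block. Note that $Ee_j$ is a $0/1$ vector for $j\ne0$. By this and (1), the entries of each output or hash block all lie in $\{0,\dots,k-1\}$, or all lie in $\{-(k-1),\dots,0\}$. The public color and sign determine which case applies. In the second case the client adds $k-1$ to the block.

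**Decoding.** The server subtracts the public offsets. Each block of $\sum_iv_i$ has $\ell_1$ norm at most $n$, so Lemma 3 recovers this sum exactly. The server outputs the first $d$ coordinates of
$$\frac{4\chi b}{n\sqrt{d'}}R^\top\sum_iv_i .$$
The vectors $v_i$ are independent given $R$. By (4), the MSE is at most $4\chi b/n+2e^{-b/4}=O(1/t)$. ∎

## 4 Lower bounds

We first show that accuracy forces the entropy of the sum to grow by about one bit per dimension whenever the number of clients doubles. For $N<d$, a sampling argument limits this growth. For $N=d$, the growth uses nearly all the available entropy. We then construct inputs that cancel exactly but still add entropy to the sum.

### 4.1 Entropy of partial sums

Fix an $(N,k)$-summable protocol $\pi$. Assign the clients' roles by a public uniform permutation, which does not increase $\mathcal E(\pi)$. Let $\omega$ denote all the randomness, including private randomness. Given $\omega$, each encoder is deterministic. Extend it to $\mathbb R^d$ by first projecting onto the unit ball.

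The encoders are now exchangeable. Thus the entropies and estimation errors below depend on the law of the inputs, but not on which clients hold them.

Let $Z_0,Z_1,\dots$ be independent $\mathcal N(0,I_d/(4d))$ vectors, independent of $\omega$. Call a tuple of inputs *admissible* if each is a finite sum $X_i=\sum_jc_{ij}Z_j$ with fixed coefficients satisfying $\sum_jc_{ij}^2\le1$. The sum $S$ of $m$ admissible inputs has $\mathbb E\|S\|^2\le m^2/4$.

Gaussian concentration gives $\Pr(\|X_i\|>1+u)\le e^{-2d(u+1/2)^2}$. So the mean squared projection error of each input is at most $e^{-d/2}$. On admissible inputs we therefore have
$$\mathbb E\Big\|n\hat X-\sum_iX_i\Big\|^2\le\delta n,\qquad\text{where }\delta=2n\big(\mathcal E(\pi)+e^{-d/2}\big).\tag{5}$$

We use three standard facts [18].

- **(F1)** If a vector with law $\mathcal N(0,vI_d/d)$ is independent of $\omega$ and can be estimated from $(T,\omega)$ with MSE $\varepsilon$, then its mutual information with $T$ given $\omega$ is at least $\frac d2\log(v/\varepsilon)$.
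- **(F2)** An integer random variable $\xi$ has entropy at most $\frac12\log\big(2\pi e(\operatorname{Var}\xi+\frac1{12})\big)$.
- **(F3)** If two disjoint sets of clients hold independent inputs $X'$ and $X''$, with message sums $T'$ and $T''$, then
$$H(T'+T''\mid\omega)=I(X';T'+T''\mid\omega)+H(T''\mid\omega).$$

The next lemma uses the additivity of estimation errors over independent inputs, which also underlies distortion accumulation in tree networks [19].

**Lemma 4.** *Suppose $m\le n$ clients hold admissible inputs. The sum of their inputs can be estimated from $\omega$ and the sum of their messages with MSE at most $2\delta m$.*

*Proof.* Give independent copies of these inputs to $\lfloor n/m\rfloor$ disjoint sets of clients, and give zero to the other clients. Given $\omega$ and the message sum of each set, the sets remain independent. So the least MSE for the total is $\lfloor n/m\rfloor$ times the least MSE for one set. By (5), it is also at most $\delta n$. ∎

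Let $\Phi(m)$ be the supremum of $H(Y_1+\dots+Y_m\mid\omega)$ over admissible inputs. It is nondecreasing in $m$, since additional clients may hold zero. Set
$$g=\lceil\delta\rceil,\qquad\gamma=\max(\delta,\sqrt\delta).$$
The next proof adds up information across scales, in the spirit of lower bounds for the coin problem [20].

**Lemma 5.** *We have*
$$\Phi(m)\ge\Phi(g)+d\log(m/g)-42d\qquad\text{for }g\le m\le n,\tag{6}$$
$$\Phi(m)\ge d\log(m/\gamma)-44d\qquad\text{for }1\le m\le n.\tag{7}$$

*Proof.* Choose $J$ with $2^Jg\le m<2^{J+1}g$. Give an arbitrary admissible input to a base set of $g$ clients. For $0\le j<J$, add a set of $2^jg$ clients who all hold the same fresh Gaussian $Z_j$. Let $T_j$ be the message sum of the base and the sets $0,\dots,j$. Put
$$W_j=2^jgZ_j,\qquad S_j=W_0+\dots+W_j,\qquad v_j=\mathbb E\|W_j\|^2=4^jg^2/4 .$$

Apply Lemma 4 to these $2^{j+1}g$ clients, and treat the sum of the base inputs as an additional error. This gives an estimate $\hat S_j$ of $S_j$ from $(T_j,\omega)$ with root MSE at most $2\cdot2^{j/2}g+g/2\le3\cdot2^{j/2}g$.

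Since $\mathbb E\|S_{j-1}\|^2\le v_j/3$, with $S_{-1}=0$, we have
$$\mathbb E\|W_j-\tfrac34S_j\|^2\le\frac{v_j}{16}+\frac9{16}\cdot\frac{v_j}3=\frac{v_j}4 .$$
So $\frac34\hat S_j$ estimates $W_j$ with root MSE at most $\sqrt{v_j}\,(\frac12+6\cdot2^{-j/2})$. By (F1),
$$I(Z_j;T_j\mid\omega)\ge d\log2-12d\,2^{-j/2}.$$
Sum over $j$ using (F3), and take the supremum over the base input. This gives $\Phi(m)\ge\Phi(g)+Jd\log2-41d$, which implies (6).

If $\delta\le1$, then $g=1$. Lemma 4 and (F1) give $\Phi(1)\ge\frac d2\log\frac1{8\delta}$, and (7) follows from (6). If $\delta>1$, then $g\le2\gamma$. In that case (7) follows from (6) when $m\ge g$, and is trivial when $m<g$. ∎

### 4.2 Fewer symbols than dimensions

**Lemma 6.** *For $1\le m\le n$, we have $\Phi(n)\le\Phi(m)+N\log(4nk/\sqrt m)$.*

*Proof.* Fix an admissible input, and let $T_A$ be the message sum over a uniformly random set $A$ of $m$ clients. For fixed messages, $\frac nmT_A$ is unbiased for $T$, with variance at most $n^2k^2/(4m)$ per coordinate. By averaging, some fixed set $A$ satisfies
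$$\mathbb E\big\|T-\tfrac nmT_A\big\|^2\le\frac{Nn^2k^2}{4m}.$$
Round $\frac nmT_A$ to the nearest integer vector and subtract it from $T$. The difference has root mean square at most $\frac34nk/\sqrt m$ per coordinate. By (F2) and concavity, $H(T\mid T_A)\le N\log(4nk/\sqrt m)$. Finally, $H(T_A\mid\omega)\le\Phi(m)$. ∎

**Theorem 5.** *Under the assumptions of Theorem 2, every $(\lfloor\rho d\rfloor,k)$-summable protocol has $\mathcal E(\pi)=\Omega(1/t)$, where $t=(nk^2)^{\rho/(2-\rho)}$.*

*Proof.* If $g\le n$, combine (6) at $m=n$ with Lemma 6 at $m=g$. The term $\Phi(g)$ cancels, leaving
$$\log\frac ng-42\le\rho\log\frac{4nk}{\sqrt g}=\frac\rho2\log\frac ng+\frac\rho2\log(16nk^2).$$
Hence $n/g=O(t)$, which also holds trivially if $g>n$. Since $n/t\to\infty$, we get $\delta\ge g-1=\Omega(n/t)$. The term $e^{-d/2}$ in (5) is negligible because $d\ge n$. ∎

### 4.3 One symbol per dimension

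Now let $N=d$. The inputs of $r$ independent teams of clients can be cancelled by only $\sqrt r$ further teams. Their messages cannot be cancelled in the same way. The message sum of the $r$ teams has Gaussian tails, while that of the $\sqrt r$ teams is confined to a bounded range. The next two lemmas turn this difference into entropy.

**Lemma 7.** *Let $M\ge32$ be an integer, and let $\xi_1,\dots,\xi_r\in[0,1]$ be independent with $\sum_j\operatorname{Var}\xi_j\ge M^4$. For every interval $I$ of length at most $2M^3$,*
$$\Pr\Big(\sum_j\xi_j\notin I\Big)\ge64^{-512M^2}.$$

*Proof.* Each variance is at most $1/4$. We can therefore split the variables greedily into $512M^2$ groups, each with total variance at least $M^2/1024\ge1$.

Let $W$ be the centered sum of one group, and let $s^2$ be its variance. Then $\mathbb EW^4\le3s^4+s^2\le4s^4$. Hölder's inequality gives $\mathbb E|W|\ge s/2$, so $\mathbb E\max(W,0)\ge s/4$. By Cauchy–Schwarz,
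$$\mathbb E\max(W,0)\le s/8+s\sqrt{\Pr(W\ge s/8)}.$$
Hence $W\ge s/8\ge M/256$ with probability at least $1/64$.

This happens in every group with probability at least $64^{-512M^2}$, and then $\sum_j\xi_j$ exceeds its mean by at least $2M^3$. The same argument applies to the lower tail. The interval $I$ misses at least one of these two tails. ∎

**Lemma 8.** *Let $K\ge M\ge32$ be integers and let $r=M^6$. Suppose $T_1,\dots,T_r\in\{0,\dots,K-1\}^d$ are independent given $\omega$, and*
$$H(T_j\mid\omega)\ge d\big(\log(K/M)+3\big)\quad\text{for every }j.$$
*If an integer random vector $T^*$ always satisfies $T^*-\sum_jT_j\in[0,2M^3K]^d$, then*
$$I(T_1,\dots,T_r;T^*\mid\omega)\ge d\,e^{-2200M^2}.$$

*Proof.* Let $\mathcal F_l$ consist of $\omega$ and the first $l-1$ coordinates of every $T_j$. Given $\mathcal F_l$, the variables $T_1(l),\dots,T_r(l)$ are independent. The law of $T_j(l)$ depends only on $\omega$ and the earlier coordinates of $T_j$. Let $h_l$ be the average of the entropies of these $r$ conditional laws. Then $h_l\le\log K$, and the chain rule gives
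$$\frac1d\sum_l\mathbb Eh_l\ge\log(K/M)+3 .$$

Call $l$ *good* if $h_l\ge\log(K/M)+2$. This event is determined by $\mathcal F_l$. The two bounds on $h_l$ show that the expected number of good coordinates is at least $d/\log M$.

At a good coordinate, (F2) and concavity show that the average conditional variance is at least
$$\frac{e^3}{2\pi}\Big(\frac KM\Big)^2-\frac1{12}\ge\Big(\frac KM\Big)^2 .$$
So Lemma 7 applies to $\xi_j=T_j(l)/K$, conditionally on $\mathcal F_l$.

Write $\alpha=64^{-512M^2}$. Each value of $T^*$ confines $\sum_j\xi_j$ to an interval of length $2M^3$. The posterior law of $(\xi_j)_j$ is thus supported on an event of prior probability at most $1-\alpha$. Its relative entropy from the prior is at least $-\log(1-\alpha)\ge\alpha$. Therefore
$$I(T_1,\dots,T_r;T^*\mid\omega)=\sum_lI\big(T_1(l),\dots,T_r(l);T^*\mid\mathcal F_l\big)\ge\frac{\alpha d}{\log M}\ge d\,e^{-2200M^2}.\qquad∎$$

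**Theorem 6.** *For $2\le k\le n\le d$, every $(d,k)$-summable protocol satisfies*
$$\mathcal E(\pi)=\Omega\left(\frac1n\min\left(\frac{\sqrt{\log\log n}}k,\frac{\log\log n}{k^2}\right)\right).$$

*Proof.* Let $M=\lceil e^{48}k\gamma\rceil$. Since $\Phi(1)\le d\log k$, equation (7) gives $k\gamma\ge e^{-44}$. Hence $32\le M\le2e^{48}k\gamma$.

It suffices to prove $M^2=\Omega(\log\log n)$. Indeed, this gives $\gamma=\Omega(\sqrt{\log\log n}/k)$, while $\delta=\min(\gamma,\gamma^2)$ and the term $e^{-d/2}$ in (5) is negligible. We may therefore assume $M^2\le\log\log n$.

By (7), for every $m\le n$ there is an admissible input on $m$ clients with
$$H(Y_1+\dots+Y_m\mid\omega)\ge d\log(m/\gamma)-45d\ge d\big(\log(mk/M)+3\big).\tag{8}$$
Call $m$ clients holding a fresh copy of this input a *team* of size $m$.

**The input.** Set
$$r=M^6,\qquad m_0=\lceil n^{2/3}\rceil,\qquad m_s=r^sm_0,\qquad L=\Big\lfloor\frac{\log n}{10\log r}\Big\rfloor .$$
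Divide the clients into independent parts as follows.

- Level $0$ is one team of size $m_0$. Let $S_0$ be the sum of its inputs.
- For $1\le s\le L$, level $s$ contains $r$ teams of size $m_s$. Let $S_s$ be the sum of all their inputs. The level also contains $M^3m_s$ further clients, each holding $-S_s/(M^3m_s)$.
- The remaining $n'$ clients all hold one fresh Gaussian $Z$.

The teams are independent and centered, so $\mathbb E\|S_s\|^2\le rm_s^2/4=(M^3m_s)^2/4$. The whole input is therefore admissible. The inputs in each level $s\ge1$ sum to zero.

The levels below $s$ contain at most $5m_s$ clients. All levels together contain at most $5m_{L+1}\le10rn^{23/30}\le n/2$ clients. Hence $n'\ge n/2$.

**Information about $Z$.** The sum of all inputs is $n'Z+S_0$. Since $\delta\le\gamma\le M$, we have $\sqrt{\delta n}\le m_0$. By (5), $n\hat X/n'$ estimates $Z$ with root MSE at most $3m_0/n$. Then (F1) gives
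$$I(Z;T\mid\omega)\ge d\log\frac n{6m_0}.\tag{9}$$

**Information about each level.** Let $T^{(s)}$ be the message sum of levels $0,\dots,s$. Apart from the $r$ teams of level $s$, at most $(M^3+5)m_s\le2M^3m_s$ clients contribute to it. By (8), Lemma 8 applies to the message sums of these teams, with $K=m_sk$ and $T^*=T^{(s)}$. Together with (F3), it gives
$$H(T^{(s)}\mid\omega)\ge H(T^{(s-1)}\mid\omega)+d\,e^{-2200M^2}.\tag{10}$$

**The total.** The vector $T$ takes at most $(nk)^d$ values. By (F3), $H(T\mid\omega)=I(Z;T\mid\omega)+H(T^{(L)}\mid\omega)$. Combining (9), (10), and (8) for level $0$,
$$d\log(nk)\ge d\log\frac n{6m_0}+Ld\,e^{-2200M^2}+d\Big(\log\frac{m_0k}M+3\Big).$$
The terms in $n$, $k$ and $m_0$ cancel, leaving $Le^{-2200M^2}\le\log M$. Since $L\ge\log n/(120\log M)$, we conclude that
$$\log n\le120(\log M)^2e^{2200M^2}.$$
Thus $M^2=\Omega(\log\log n)$. ∎

Theorems 3 and 6 prove Theorem 1. Theorems 4 and 5 prove Theorem 2.

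## 5 Practical considerations

Both protocols ask the aggregator only to add integers. In $\pi_{hc}$, the server's only nonlinear step is the evaluation of checksums. In $\pi_{cc}$, Lemma 3 guarantees unique decoding, but we have no polynomial-time decoder. Our constants are large, and we make no empirical claims.

The model restricts the symbols being added to $k$ levels. If secure aggregation is implemented by masking, each masked symbol occupies about $\log_2(nk)$ bits, as it does for rotated quantization [3]. A scheme whose unmasked symbols use that whole range corresponds to a larger $k$ in our model.

Two ranges remain open: $n$ much larger than $d$, and, for $\rho<1$, alphabets of size $n^{(1-\rho)/\rho-o(1)}$ or more.

## References

1. A. T. Suresh, F. X. Yu, S. Kumar, H. B. McMahan. Distributed mean estimation with limited communication. ICML 2017. arXiv:1611.00429.
2. K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS 2017.
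3. N. Agarwal, A. T. Suresh, F. X. Yu, S. Kumar, H. B. McMahan. cpSGD: Communication-efficient and differentially-private distributed SGD. NeurIPS 2018.
4. M. Li, R. Ben Basat, S. Vargaftik, C. Lao, K. Xu, M. Mitzenmacher, M. Yu. THC: Accelerating distributed deep learning using tensor homomorphic compression. NSDI 2024.
5. P. Mayekar, H. Tyagi. RATQ: A universal fixed-length quantizer for stochastic optimization. AISTATS 2020.
6. S. Vargaftik, R. Ben Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, M. Mitzenmacher. DRIVE: One-bit distributed mean estimation. NeurIPS 2021.
7. R. Ben-Basat, W. Kuszmaul, M. Mitzenmacher, A. Portnoy, S. Vargaftik. Quantizing with randomized Hadamard transforms: Efficient heuristic now proven. arXiv:2605.06014.
8. Y. Feng, P. Indyk, M. Kapralov, D. Krachun, B. Prokhorov. DASHQuant: Provable quantization with a single randomized Hadamard transform. arXiv:2605.13810.
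9. H. Lin, V. Mirrokni, D. P. Woodruff. Pairwise-independent dithering for single-stage Hadamard quantization. arXiv:2608.02564.
10. Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory, 2010.
11. W.-N. Chen, C. A. Choquette-Choo, P. Kairouz, A. T. Suresh. The fundamental price of secure aggregation in differentially private federated learning. ICML 2022.
12. J. Körner, K. Marton. How to encode the modulo-two sum of binary sources. IEEE Trans. Inf. Theory, 1979.
13. J. Tellado. *Multicarrier Modulation with Low PAR.* Kluwer, 2000.
14. B. Lindström. On a combinatory detection problem I. Publ. Math. Inst. Hung. Acad. Sci., 1964.
15. S.-C. Chang, E. J. Weldon. Coding for T-user multiple-access channels. IEEE Trans. Inf. Theory, 1979.
16. V. Gandikota, D. Kane, R. K. Maity, A. Mazumdar. vqSGD: Vector quantized stochastic gradient descent. AISTATS 2021.
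17. P. Erdős. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc., 1945.
18. T. M. Cover, J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
19. Y. Yang, P. Grover, S. Kar. Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling. arXiv:1601.06224.
20. M. Braverman, S. Garg, D. P. Woodruff. The coin problem with applications to data streams. FOCS 2020.
21. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

## A Proof of Lemma 2

Say that $\xi$ has *proxy* $s^2$ if $\Pr(|\xi|>u)\le2e^{-u^2/(2s^2)}$ for all $u\ge0$. Integrating the tail gives
$$\mathbb E(|\xi|-u)_+^2\le4s^2e^{-u^2/(2s^2)}.\tag{11}$$
By Hoeffding's inequality, a sum $\sum_jc_j\varepsilon_j$ with independent centered $\varepsilon_j\in[-1,1]$ has proxy $\sum_jc_j^2$.

We also use convex concentration [21, Theorem 6.10]: if $f$ is convex and $\Lambda$-Lipschitz, and $\varepsilon$ is a uniform sign vector, then
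$$\Pr\big(f(\varepsilon)>\mathbb Ef(\varepsilon)+u\big)\le e^{-u^2/(8\Lambda^2)}.$$
Below, *negligible* means smaller than every fixed power of $1/n$, uniformly over $d\ge n$.

**The excess is small.** Let $X'=\sqrt d\,H_dDX$. Its coordinates have proxy $2$, so $\|X'\|_\infty\le d^{1/8}$ except with probability $2d\exp(-d^{1/4}/4)$. Condition on such a $D$.

The coordinates of $Z=H_dD'X'$ also have proxy $2$. By (11),
$$\mathbb E\|\eta\|^2\le8de^{-\tau^2/4}=8d\lambda^{-10}.$$
Now $\|\eta\|$ is the distance from $Z$ to the cube $[-\tau,\tau]^d$. It is therefore a convex, $d^{1/8}$-Lipschitz function of the signs in $D'$. Since $\sqrt8+1<4$,
$$\Pr\big(\|\eta\|>4\sqrt d\,\lambda^{-5}\big)\le\exp(-d^{3/4}\lambda^{-10}/8).$$
So the client stops at step 1 with negligible probability, and its squared error in that case is at most $d$. From now on, condition on an $R$ for which $\|\eta\|^2\le16d\lambda^{-10}$.

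**The correction creates no new peaks.** Pad $\eta$ with zeros and split it into blocks $\eta_1,\dots,\eta_L\in\mathbb R^m$. For large $n$, we have $m\ge d/(2\lambda^3)$ and $L\le2\lambda^3$. Put $w=F\eta$ and $w'=\operatorname{clip}_1(w)$. Then
$$Z':=Z-F^\top W/n=\operatorname{clip}_\tau(Z)+\zeta_1+\zeta_2+\zeta_3,$$
where
$$\zeta_1=\eta-F^\top F\eta,\qquad\zeta_2=F^\top(w'-W/n),\qquad\zeta_3=F^\top(w-w').$$

Because $F_s$ is orthogonal, block $s$ of $\zeta_1$ consists of coordinates of $-D_s'H_m^\top D_su_s$, where $u_s=\sum_{s'\ne s}F_{s'}\eta_{s'}$. The vector $u_s$ is independent of $D_s$ and $D'_s$, and $\|u_s\|^2\le L\|\eta\|^2$. So each coordinate of $\zeta_1$ has proxy $2L\|\eta\|^2/m\le128\lambda^{-4}$.

The columns of $F$ are unit vectors. Given $F$, the entries of $w'-W/n$ are independent, centered and at most $1/n$ in absolute value. So each coordinate of $\zeta_2$ has proxy $n^{-2}$.

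Using the signs in the matrices $D_s'$, each coordinate of $w$ has proxy $2\|\eta\|^2/m\le64\lambda^{-7}$. Since $\|\zeta_3\|^2\le L\|w-w'\|^2$, equation (11) with $u=1$ shows that $\mathbb E\|\zeta_3\|^2/d$ is negligible.

**Conclusion.** The error vector in the lemma is $\operatorname{clip}_{\tau+1}(Z')-Z'$. Its $j$th coordinate has absolute value at most
$$\big(|\zeta_1(j)|-\tfrac12\big)_++\big(|\zeta_2(j)|-\tfrac12\big)_++|\zeta_3(j)| .$$
By (11), the first two terms have second moments $O(e^{-\lambda^4/1024})$ and $O(e^{-n^2/8})$. Both are negligible, which proves the first claim.

For the second claim, $\|(\tau+1)A\|\le\|Z'\|$ and $\|\operatorname{clip}_\tau(Z)\|^2\le d$. Each of $\zeta_1,\zeta_2,\zeta_3$ has expected squared norm $o(d)$. Hence $\mathbb E\|(\tau+1)A\|^2\le2d$ for large $n$. ∎
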